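# Multi-Modal Nonlinear Embeddings with One Label per Class: Sharp Performance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaya and Vural bounded the nearest-neighbor error of multi-modal embeddings that align the modalities, separate all training classes, and extend to new data through Lipschitz interpolators. We show that separating one labeled sample per class is enough, and we determine how the error then depends on the margin. Suppose a class has $n$ unlabeled samples in $V$ modalities, its $\delta$-balls have mass at least $p$, and the balls around its labeled samples cover mass $\omega\ge p$. If the margin pays for $k$ changes of modality, the worst-case error exponent is $\min\{np,\ \omega(n(V-1)p)^k\}$, up to a constant factor in $n$. We find the exact margin threshold for every $k$ and $V$. For $k\ge2$, one label per class thus attains the order $np$ that is optimal under full supervision, whereas the exponent of Kaya and Vural has order at most $nVp^2$ for small $p$. We also show that their bound fails for large $V$, give its exact replacement, and obtain full recall in cross-modal retrieval.

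## I. INTRODUCTION

Multi-modal classification and retrieval methods often map images, texts and other observations into one Euclidean domain and search for nearest neighbors there. The map is fitted on training samples, so one needs to know which of its properties on these samples ensure correct decisions on new data.

Kaya and Vural [1] identified such properties: cross-modal alignment, preservation of neighborhoods, separation of all training samples from different classes, and Lipschitz regularity. Their main theorem gives an error bound that decays exponentially in the number of labeled samples and in the number of modalities. Alignment and regularity, however, can be enforced without labels. It is therefore natural to ask how much supervision is needed, and what a larger margin or a further modality really contributes.

In this paper, we answer these questions for the data model and the decision rule of [1]. Our first contribution is an upper bound that drops neighborhood preservation and requires separation only on the labeled samples, of which there may be one per class. The exponent improves in steps as the margin grows. Each step multiplies it by the order of the number of neighbors that a sample has in the other modalities, until it reaches the fully supervised order.

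Our second contribution is a set of matching lower bounds. They show that the exponent has the right order in all parameters and that no step can begin at a smaller margin. They also show that the gain from additional modalities saturates, which contradicts the bound of [1] when there are many modalities.

Section II reviews earlier results. Section III presents the upper bounds and Section IV the lower bounds. Section V concludes, and the Appendix contains the proofs.

## II. RELATED WORK

Lipschitz margin classification in a single modality has been analyzed through covering and packing numbers [2]–[4]. Vural and Guillemot [5] obtained exponential rates for supervised embeddings, which [1] extends to several modalities. The error of a smooth interpolator can also be bounded by the mass lying far from the sample [5], [6]. Part (i) of our Theorem 1 is this known argument. These bounds decrease with the number of labeled samples, as do recent complexity bounds for multi-modal metric learning [7].

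In co-training, Blum and Mitchell [8] observed that unlabeled pairs form a bipartite graph along which labels spread. This view was developed through expansion [9] and label propagation [10]. Balcan and Blum [11] showed that one labeled example can suffice for linear separators with independent views. In our setting connectivity is not enough, because each step along a path uses up part of the margin.

Bounding the spread of a class by an alignment error times a path length is an idea from the theory of contrastive learning [12], [13], where the diameter of a graph enters the bound as a parameter. We use the same idea. What we add is the sharp order, on the exponential scale, of the probability that no affordable path exists, uniformly over all distributions with a given minimum ball mass.

Our proofs also use three classical devices: neighborhood growth in random graphs [14], the McShane extension [15], and the two-step kernel of data augmentation [16].

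## III. PERFORMANCE BOUNDS FOR MULTI-MODAL EMBEDDINGS WITH FEW LABELS

### A. Notation and Setting

A sample $x$ has observations $x^{(u)}$ in separable Hilbert spaces $H^{(u)}$, $u=1,\dots,V$, where $V\ge2$. In class $m$, the observation $x^{(u)}$ has law $\nu_m^{(u)}$. As in [1], samples are independent, and so are the modalities within each class. Every class has at least one labeled training sample.

We fix a class $m$ with $\ell\ge1$ labeled and $n\ge0$ unlabeled training samples, and write $\nu^{(u)}=\nu_m^{(u)}$. Let $B_\delta(S)$ be the open $\delta$-neighborhood of a point or set $S$. The minimum ball mass, denoted $\eta_{m,\delta}$ in [1], is
$$p=\min_u\ \inf_{z\in\operatorname{supp}\nu^{(u)}}\nu^{(u)}(B_\delta(z)),$$
and is assumed positive. Let $U_0^{(u)}$ be the $\delta$-neighborhood of the labeled observations of class $m$ in modality $u$. Put
$$\omega_u=\nu^{(u)}(U_0^{(u)}),\qquad \omega=\min_u\omega_u\ge p .$$

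**Definition 1.** An embedding given by maps $f^{(u)}:H^{(u)}\to\mathbb R^d$ is *admissible* if each map is $L$-Lipschitz and the points $y_i^{(u)}=f^{(u)}(x_i^{(u)})$ satisfy, for all $u,u'$:

- (P1) $\|y_i^{(u)}-y_i^{(u')}\|\le\eta$ for every training sample $x_i$;
- (P3) $\|y_i^{(u)}-y_j^{(u')}\|>\gamma$ for *labeled* samples $x_i,x_j$ of different classes.

The numbering follows [1]. We do not assume its property (P2), which requires same-class training observations within distance $2\delta$ in one modality to be embedded within distance $R_\delta$.

An independent test sample of class $m$ is observed in a single modality $v$. It receives the label of the labeled observation, from any modality, whose embedding is closest to $f^{(v)}(x^{(v)})$. The embedding may depend on the training data in any way. We write $P_e$ for the probability, given the labeled samples, that the embedding is admissible and the decision is wrong.

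The setting of [1] is $n=0$, $\ell=N$. Its Theorem 1 assumes (P1)–(P3), $1\le Q<Np$, $\epsilon>0$ and
$$6L\delta+2\sqrt d\,\epsilon+2R_\delta+2\eta\le\gamma. \tag{1}$$
It asserts that the error probability is at most $b^V$, where
$$b=e^{-2(Np-Q)^2/N}+2d\,e^{-Q\epsilon^2/(2L^2\delta^2)}+(1-p)^Q. \tag{2}$$

### B. Analysis of Classification and Retrieval

#### 1) Multi-modal classification

For integers $k\ge0$ and real $n\ge0$, define
$$r_k=(k+1)L\delta+k\eta,\qquad E_k(n)=\min\Big\{np,\ \omega\big(n(V-1)p\big)^k\Big\}.$$
Call $(k,V)$ *exceptional* if $k=2$, or if $k=3$ and $V=2$. Fix $\rho\in(\sqrt2,2]$ and set
$$\tau_k=\begin{cases}(k+\rho)L\delta+k\eta&\text{if $(k,V)$ is exceptional},\\ r_k&\text{otherwise},\end{cases}\qquad c=2^{-20}\Big(1-\frac2{\rho^2}\Big)^2 .$$
Outside the exceptional cases one takes $\rho=2$, so that $c$ is absolute. We have not optimized it.

**Theorem 1.** *The following bounds hold in every embedding dimension $d$.*

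*(i) If $\gamma\ge2L\delta$, then $P_e\le1-\omega_v$. The average of $1-\omega_v$ over the labeled samples is at most $(1-p)^\ell$.*

*(ii) If $\gamma\ge4L\delta+2\eta$, then*
$$P_e\le(1-\omega_v)\Big[1-p\big(1-(1-\omega)^{V-1}\big)\Big]^n .$$

*(iii) If $k\ge1$ and $\gamma\ge2\tau_k$, then*
$$P_e\le 11\,(1-\omega_v)\exp\big(-E_k(cn)\big). \tag{3}$$

Part (iii) is the main result. Intuitively, an unlabeled sample carries a label from one modality to the others at a cost $\eta$, and on to its neighbors at a cost $L\delta$. Each such step multiplies the mass reached by about $n(V-1)p$. The term $np$ accounts for the event that the test sample has no neighbor at all.

To compare with [1], note that (1) implies the conditions of (i) and (ii), and that
$$b^V>(1-p)^{NVp}.$$
Hence (i) is strictly stronger than the bound of [1] whenever $Vp\le1$. For small $Vp$, part (ii) already gives an exponent of order $nVp^2$ with a single label. For $k\ge2$, part (iii) raises it to order $np$ once $n$ exceeds a constant multiple of $(Vp)^{-1}(V\omega)^{-1/(k-1)}$.

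The order $np$ is also available under the margin condition of [1] itself.

**Corollary 1.** *Assume the hypotheses of [1, Theorem 1], with $\eta\le L\delta$ and a nontrivial bound $b<1$. Keep only the label of the first sample in each class. Then the error probability is at most $11e^{-c_0Np}$, where $c_0>0$ is absolute.*

#### 2) Cross-modal retrieval

Given a query of class $m$ in modality $v$, we return the $K$ training observations in a modality $u$ whose embeddings are closest to that of the query.

**Theorem 2.** *Let each class $m'$ have $N_{m'}\ge2$ training samples, one of them labeled, and minimum ball mass $p_{m'}$. Let $E_{k,m'}$ denote $E_k$ with $p$ and $\omega$ replaced by $p_{m'}$. Suppose that $k\ge1$ and $\gamma\ge4\tau_k+\eta$. With probability at least*
$$1-11\sum_{m'}N_{m'}\exp\big(-E_{k,m'}(c(N_{m'}-2))\big),$$
*every admissible embedding has precision $1$ and recall $K/N_m$ for all $K\le N_m$.*

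The retrieval theorem of [1] uses all labels and certifies a recall of at most $Q/N_m<p$. Theorem 2 certifies recall $1$, at the price of a different margin condition and a union bound over the training set.

## IV. SHARPNESS OF THE BOUNDS

The examples below have two classes, finite-dimensional data and $d=1$. Their embeddings are admissible for every draw of the training set.

**Theorem 3.** *Fix $L,\delta,\gamma>0$, $\eta\ge0$ and $V\ge2$. Throughout, $1/p\ge2$ is an integer.*

*(a) For $n=0$ and every $\ell$, there is an example whose error probability, averaged over the labeled samples, equals $(1-p)^\ell$. It satisfies (P1) and (P2) with $\eta=R_\delta=0$.*

*(b) Let $k\ge0$ and $\gamma<2r_{k+1}$, and let $\omega\le1/2$ be a positive multiple of $p$. For every $n$ there is an example with*
$$P_e\ge\tfrac1{30}\exp\big(-E_k(16n)\big).$$

*(c) Let $(k,V)$ be exceptional and $\gamma<2\big((k+\sqrt2)L\delta+k\eta\big)$. Then no bound $P_e\le C\exp(-E_k(c'n))$ holds with $C,c'>0$ independent of $n$ and $p$.*

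**Sample complexity.** Let $k\ge1$ and $2\tau_k\le\gamma<2r_{k+1}$, with $p,\omega$ as in (b). By (3) and (b), the number of unlabeled samples needed to guarantee $P_e\le\beta$, for $\beta\le1/100$, is
$$\Theta\left(\max\left\{\frac{\log(1/\beta)}p,\ \frac1{Vp}\Big(\frac{\log(1/\beta)}\omega\Big)^{1/k}\right\}\right).$$
The constants depend only on $\rho$. In particular, they do not depend on $k$ or $V$.

**Margin thresholds.** If $\gamma<2r_k$, part (b) applies with $k-1$ in place of $k$. For $k\ge2$, take $\omega=p\to0$ and $np\asymp p^{-1/(k-1)}$. For $k=1$, let $n\to\infty$. In both cases $E_{k-1}(16n)$ stays bounded while $E_k(cn)\to\infty$. Thus the threshold $2r_k$ cannot be lowered. By (c), the constant $\sqrt2$ in the exceptional cases cannot be lowered either.

**Number of modalities.** By (a), $(1-p)^N$ is the exact worst-case error under the hypotheses of [1], whatever $V$ is. The bound $b^V$ is therefore false for large $V$. For example, take $p=1/2$, $N=40$, $Q=10$, $d=1$, $\epsilon=2L\delta$ and $\gamma=10L\delta$. Then $b<2^{-7}$, so $b^6<2^{-42}$, while the error in (a) is $2^{-40}$. The proof in [1] multiplies the probabilities of $V$ events which all involve the observations in modality $v$ and are not independent.

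**Other classifiers.** A standard argument shows that no classifier improves the order $Np$, even with $N$ labels in each of two classes. Take $1/p$ pairs of mutually distant points in modality $v$. Split each pair between the classes by a fair coin, and let each class be uniform on its points. Keep the other modalities fixed and well separated. With probability $(1-p)^{2N}$, the pair containing the test point is unseen, and under equal class priors its label is then a fair coin. Hence some distribution and class have error at least $\frac12(1-p)^{2N}$.

## V. CONCLUSION

We have shown that aligned unlabeled samples can replace all but one label per class in the analysis of multi-modal Lipschitz embeddings. The worst-case error exponent rises in steps with the margin, and we have located every step exactly. Additional modalities enter through the factor $(V-1)^k$ until the exponent saturates at order $np$. In the exceptional cases, we have not determined the exponent within the interval $2r_k\le\gamma\le2r_k+2(\sqrt2-1)L\delta$. Like [1], our analysis assumes independent modalities within each class.

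## REFERENCES

[1] S. Kaya and E. Vural, "Learning multi-modal nonlinear embeddings: Performance bounds and an algorithm," *IEEE Trans. Image Process.*, vol. 30, pp. 4384–4394, 2021. Statements are quoted from arXiv:2006.02330.

[2] U. von Luxburg and O. Bousquet, "Distance-based classification with Lipschitz functions," *J. Mach. Learn. Res.*, 2004.

[3] L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer, "Efficient classification for metric data," *IEEE Trans. Inf. Theory*, 2014.

[4] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine, "Margin in abstract spaces," arXiv:2603.07221.

[5] E. Vural and C. Guillemot, "A study of the classification of low-dimensional data with supervised manifold learning," *J. Mach. Learn. Res.*, 2018.

[6] A. Maurer, "Concentration of the missing mass in metric spaces," arXiv:2206.02012.

[7] R. Zhou, X. Zhang, and L. Liu, "Quantifying multimodal capabilities: Formal generalization guarantees in pairwise metric learning," arXiv:2605.01424.

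[8] A. Blum and T. Mitchell, "Combining labeled and unlabeled data with co-training," *COLT*, 1998.

[9] M.-F. Balcan, A. Blum, and K. Yang, "Co-training and expansion: Towards bridging theory and practice," *NIPS*, 2004.

[10] W. Wang and Z.-H. Zhou, "A new analysis of co-training," *ICML*, 2010.

[11] M.-F. Balcan and A. Blum, "A discriminative model for semi-supervised learning," *J. ACM*, 2010.

[12] Y. Wang, Q. Zhang, Y. Wang, J. Yang, and Z. Lin, "Chaos is a ladder: A new theoretical understanding of contrastive learning via augmentation overlap," *ICLR*, 2022.

[13] B. Dufumier et al., "Integrating prior knowledge in contrastive learning with kernel," arXiv:2206.01646.

[14] B. Bollobás, "The diameter of random graphs," *Trans. Amer. Math. Soc.*, 1981.

[15] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, 1934.

[16] M. A. Tanner and W. H. Wong, "The calculation of posterior distributions by data augmentation," *J. Amer. Statist. Assoc.*, 1987.

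## APPENDIX

### Proof of Theorem 1

We first reduce the problem to one about shortest paths. A *chain of order $j\ge0$* from $z\in H^{(u)}$ consists of:

- unlabeled samples $z_1,\dots,z_j$ and a labeled sample $z_{j+1}$, all of class $m$;
- modalities $u_0=u,u_1,\dots,u_j$.

For $0\le i\le j$, its *link* $i$ joins $z_i^{(u_i)}$ to $z_{i+1}^{(u_i)}$, where $z_0^{(u_0)}=z$. Its *cost* is $j\eta$ plus $L$ times the total length of its links. Let $D^{(u)}(z)$ be the least cost of a chain from $z$.

A chain is *reduced* if its samples are distinct and consecutive modalities differ. Removing a loop, or merging two consecutive links in one modality, does not increase the cost. The least cost is therefore attained by a reduced chain.

The function $D^{(u)}$ is $L$-Lipschitz and vanishes at the labeled observations of class $m$. Prepending a sample to a chain shows that every training sample $x_i$ of class $m$ satisfies
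$$D^{(u)}(x_i^{(u)})\le D^{(u')}(x_i^{(u')})+\eta. \tag{4}$$

**Lemma 1.** *(a) For an admissible embedding, $f^{(u)}(z)$ lies within $D^{(u)}(z)$ of an embedded labeled observation of class $m$. The decision is correct if $D^{(v)}(x^{(v)})\le\gamma/2$.*

*(b) Let $\gamma'>\gamma$. Suppose there is only one other class, and that in each modality it is a point at distance at least $\gamma'/L$ from the support of class $m$. Then $f^{(u)}=\min\{D^{(u)},\gamma'\}$ is admissible, and the decision is wrong if $D^{(v)}(x^{(v)})>\gamma'/2$.*

*Proof.* For (a), add the Lipschitz inequalities and (P1) along a cheapest chain. By (P3), a point within $\gamma/2$ of a labeled embedding of class $m$ is farther than $\gamma/2$ from those of the other classes.

For (b), the labeled observations of class $m$ are mapped to $0$ and the other class to $\gamma'$. This gives (P3) and the last claim. Property (P1) follows from (4). ∎

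The next lemma is the core of the argument. We prove it after deducing the theorem and its corollary.

**Lemma 2.** *Fix the labeled samples, a point $z\in\operatorname{supp}\nu^{(v)}$, and $k\ge1$. Except with probability $11e^{-E_k(cn)}$, there is a chain from $z$ of cost at most $\tau_k$. For $k=2$, it can be chosen of order $1$ or $2$, with end links shorter than $\delta$ and middle link, if any, shorter than $\rho\delta$.*

*Proof of Theorem 1.* If $x^{(v)}\in U_0^{(v)}$, then $D^{(v)}(x^{(v)})\le L\delta$ and the decision is correct. A fixed point of the support lies outside $U_0^{(v)}$ with probability at most $(1-p)^\ell$. This proves (i).

Now condition on $x^{(v)}=z\notin U_0^{(v)}$. With probability at least $p(1-(1-\omega)^{V-1})$, an unlabeled sample has $x_i^{(v)}\in B_\delta(z)$ and $x_i^{(u)}\in U_0^{(u)}$ for some $u\ne v$. One such sample gives $D^{(v)}(z)\le r_1$, which proves (ii). Lemmas 1(a) and 2 give (iii) in the same way. ∎

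*Proof of Corollary 1.* Apply Lemma 2 with $k=\rho=2$, and use (P2) on the middle link. The test sample is then embedded within
$$2L\delta+R_\delta+2\eta\le3L\delta+R_\delta+\eta\le\gamma/2$$
of a labeled embedding of its class, so the decision is correct.

If $p\le1/2$, then $1>b\ge e^{-2Np^2}+(1-p)^{Np}\ge2e^{-2Np^2}$, so $Np^2>1/4$. This inequality is trivial if $p>1/2$. Since $n=N-1\ge N/2$,
$$E_2(cn)\ge\min\{cNp/2,\ c^2N^2p^3/4\}\ge c^2Np/16. \qquad ∎$$

### Proof of Lemma 2

Balls around random points may overlap heavily, so their union need not grow with their number. The following lemma shows that heavy overlap at radius $\delta$ forces faster growth at radius $\rho\delta$. Its proof follows that of Lemma 2. Put $\theta=(1-2/\rho^2)/32$.

**Lemma 3.** *Let $\nu$ be a probability measure on a separable Hilbert space with $\nu(B_\delta(x))\ge p$ on its support. There is $h\in[1/2,1/p]$ such that, for every $s\ge1$, a list $S$ of $s$ independent points from $\nu$ satisfies:*

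*(a) $\nu(B_\delta(S))\ge\theta\min\{sp,1/h\}$, except with probability $e^{-\theta s}$;*

*(b) $\nu(B_\delta(S))\ge\theta\min\{sp,1\}$, except with probability $e^{-\theta s/h}$;*

*(c) $\nu(B_{\rho\delta}(S))\ge\theta\min\{shp,1\}$, except with probability $e^{-\theta s}$.*

**Setup.** Let $h_u$ be the number given by Lemma 3 for $\nu^{(u)}$. Put $\kappa=\theta/16$, so that $c=\kappa^2/4$. Form three disjoint pools of $n_0=\lfloor n/3\rfloor$ unlabeled samples, and let $t=n_0p$. If $t<2/\kappa$, then $cnp\le c(3t+2)\le1$ and the lemma is trivial. We thus assume $t\ge2/\kappa$, which also gives $n_0\ge n/4$.

Choose disjoint groups $G_1,G_2$ of $W$ modalities each. If $V\ge3$, take $W=\lfloor(V-1)/2\rfloor$ and exclude $v$ from both groups. If $V=2$, take $W=1$ and $G_1=\{v\}$. In either case $v\notin G_2$ and $W\ge(V-1)/3$. With $\Lambda=Wt$, we have
$$\Lambda\ge n(V-1)p/12,\qquad We^{-\kappa\Lambda}\le e^{-\kappa t}. \tag{5}$$

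A sample *hits* a family of sets $U^{(u)}$ if $x^{(u)}\in U^{(u)}$ for some $u$. Suppose the total mass $\sum_u\nu^{(u)}(U^{(u)})$ is at least $\sigma$, where $\sigma\le1$. An independent sample then hits the family with probability at least $1-e^{-\sigma}\ge\sigma/2$. By the Chernoff bound,
$$P(\text{fewer than }n_0\sigma/4\text{ of }n_0\text{ independent samples hit})\le e^{-n_0\sigma/16}. \tag{6}$$

**Claim.** *Except with probability $10e^{-\kappa^2t}$, pools 1 and 2 provide sets in modalities other than $v$ on which $D^{(u)}\le\tau_k-L\delta-\eta$, and whose total mass is at least*
$$\sigma_*=\tfrac12\min\{\kappa,\ W\omega(\kappa\Lambda)^{k-1}\}.$$

The claim implies the lemma. Each sample of pool 3 hits these sets and has its $v$-observation in $B_\delta(z)$ with probability at least $p\sigma_*/2$. One such sample completes the required chain, and there is none with probability at most $e^{-t\sigma_*/2}$. By (5),
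$$t\sigma_*/2\ge\min\{\kappa t/4,\ \omega(\kappa\Lambda)^k\}\ge E_k(cn),\qquad \kappa^2t\ge cnp\ge E_k(cn).$$
We prove the claim in four cases. The additional assertion for $k=2$ can be read off from Cases 1 and 2.

**Case 1: $k=1$ or $W\omega>\kappa/2$.** The sets $U_0^{(u)}$, $u\in G_2$, suffice.

In the remaining cases $k\ge2$ and $W\omega\le\kappa/2$. Define
$$J=\min\Big\{k-1,\Big\lfloor\log_2\frac{\kappa}{W\omega}\Big\rfloor\Big\},\quad g=\min\Big\{\kappa\Lambda,\Big(\frac\kappa{W\omega}\Big)^{1/J}\Big\},\quad \Gamma=n_0W\omega .$$
Then $J\ge1$, and
$$2\le g\le\kappa\Lambda,\qquad \sigma_*\le W\omega g^J\le\kappa,\qquad \Gamma\ge\Lambda,\qquad \Gamma p=\Lambda\omega. \tag{7}$$
The lower bound on $W\omega g^J$ is immediate if $J=k-1$. Otherwise it follows from $W\omega2^J>\kappa/2$.

Cases 2 and 3 share a construction. Fix one group $G$, and take the samples of pool 1 that hit the sets $U_0^{(u')}$ of the other group. By (6), there are at least $\Gamma/4$ of them, except with probability $e^{-\Gamma/16}$. Given which samples these are, their observations in a modality $u\in G$ are independent with law $\nu^{(u)}$. Let $T^{(u)}$ be the $\rho\delta$-neighborhood of these observations. By (4), (7) and Lemma 3(c),
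$$D^{(u)}\le(1+\rho)L\delta+\eta\ \text{ on }T^{(u)},\qquad \nu^{(u)}(T^{(u)})\ge\min\{4g\omega h_u,\theta\} \tag{8}$$
for all $u\in G$. The total failure probability is at most $e^{-\Gamma/16}+We^{-\theta\Gamma/4}\le2e^{-\kappa t}$.

**Case 2: $k=2$.** Here $J=1$. Take $G=G_2$. Since $h_u\ge1/2$ and $g\omega\le\kappa$, each $T^{(u)}$ has mass at least $g\omega$. The claim follows from (7) and (8).

**Case 3: $k\ge3$, and $h_u\ge\theta/(g\omega)$ for some $u\in G_1\cup G_2$.** Let $G$ be the group containing $u$. By (8), $T^{(u)}$ has mass at least $\theta\ge\sigma_*$, and $D^{(u)}\le r_2\le r_{k-1}$ on it. This proves the claim if $u\ne v$.

If $u=v$, then $V=2$. By (6), at least $n_0\theta/4$ samples of pool 2 hit $T^{(v)}$. By Lemma 3(b) and $h\le1/p$, the $\delta$-neighborhood of their observations in the other modality has mass at least $\theta$. These two steps fail with probability at most
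$$e^{-n_0\theta/16}+e^{-\theta^2t/4}\le2e^{-\kappa^2t}.$$
On this neighborhood, $D\le(2+\rho)L\delta+2\eta$. This equals $\tau_3-L\delta-\eta$, and it is at most $r_{k-1}$ when $k\ge4$.

**Case 4: $k\ge3$, and $h_u<\theta/(g\omega)$ for all $u\in G_1\cup G_2$.** We grow the sets in $J$ stages. Using the same two pools at every stage keeps the constants independent of $k$.

For a sample of pool 1, call its $G_1$-observations its *key* and its $G_2$-observations its *mark*. Reverse the roles in pool 2. Let $s_j=\lceil\Gamma g^{j-1}/16\rceil$. Since $\Gamma\ge16$ and $g\ge2$,
$$s_1+\dots+s_j\le\Gamma g^{j-1}/4\le n_0\qquad(j\le J). \tag{9}$$

First reveal all keys. At stage $j=1,\dots,J$, select $s_j$ unused samples from each pool. Give priority to those whose keys hit the sets $U_{j-1}^{(u)}$, and break ties by index. Then reveal the marks of the selected samples. This yields a list $S_j^{(u)}$ of $s_j$ observations for each $u\in G_1\cup G_2$. Define
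$$U_j^{(u)}=\begin{cases}B_\delta(S_j^{(u)})&\text{if }j=1\text{ or }h_u\le g,\\ B_{\rho\delta}(S_{j-1}^{(u)})&\text{if }j\ge2\text{ and }h_u>g.\end{cases}$$

Each selection depends only on the keys and on marks revealed earlier. Hence the entries of all the lists are independent, have the laws $\nu^{(u)}$, and are jointly independent of the keys.

We next check that $\nu^{(u)}(U_j^{(u)})\ge\omega g^j$ with high probability. By (7), $\theta s_jp\ge\omega g^j$ and $\omega g^j\le\theta$.

- For $j=1$, use Lemma 3(a) and $\theta/h_u>g\omega$. The failure probability is at most $e^{-\kappa\Lambda}$.
- For $j\ge2$ and $h_u\le g$, use Lemma 3(b). The failure probability is at most $e^{-\theta s_j/g}\le e^{-\kappa\Lambda g^{j-2}}$.
- For $j\ge2$ and $h_u>g$, use Lemma 3(c) and $\theta s_{j-1}h_up\ge\omega g^j$. The failure probability is again at most $e^{-\kappa\Lambda g^{j-2}}$.

Summed over $j$ and the $2W$ modalities, these probabilities are at most $6We^{-\kappa\Lambda}$.

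Condition on lists for which all the mass bounds hold. The keys keep their original law, so (6) applies with $\sigma=W\omega g^{j-1}$. At every stage $j$, at least $\Gamma g^{j-1}/4$ keys of each pool therefore hit the sets $U_{j-1}^{(u)}$, except with total probability
$$2\sum_{j\ge1}e^{-\Gamma g^{j-1}/16}\le4e^{-\kappa\Lambda}.$$

On this event, (9) shows that every selected sample had priority. We deduce by induction that $D^{(u)}\le r_j$ on $U_j^{(u)}$. This holds for $j=0$. If it holds before stage $j$, then (4) gives $D^{(u)}\le r_{i-1}+\eta$ on $S_i^{(u)}$ for all $i\le j$. The two forms of $U_j^{(u)}$ then give the bounds
$$r_{j-1}+\eta+L\delta=r_j\qquad\text{and}\qquad r_{j-2}+\eta+\rho L\delta\le r_j .$$

By (7), the sets $U_J^{(u)}$, $u\in G_2$, satisfy the claim. By (5), the failure probability is at most $10We^{-\kappa\Lambda}\le10e^{-\kappa t}$. ∎

### Proof of Lemma 3

All integrals are over the support of $\nu$. Suppose a kernel $w(x,y)\in[0,1]$ vanishes when $\|x-y\|\ge r$ and satisfies
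$$\int w(x,y)\,d\nu(y)\le\alpha_1,\qquad\int w(x,y)\,d\nu(x)\le\alpha_2,\qquad\iint w\,d\nu\,d\nu\ge q .$$
We first show that
$$P\Big(\nu(B_r(S))<\min\Big\{\frac{sq}4,\frac q{2\alpha_2}\Big\}\Big)\le e^{-sq/(16\alpha_1)}. \tag{10}$$

Write $S=(\xi_1,\dots,\xi_s)$, and let $A_i$ be the union of the first $i$ balls of radius $r$. Put
$$\Delta_i=\int_{A_{i-1}^c}w(\xi_i,y)\,d\nu(y).$$
Then $0\le\Delta_i\le\alpha_1$ and $\sum_i\Delta_i\le\nu(A_s)$. Whenever $\nu(A_{i-1})<q/(2\alpha_2)$, the conditional mean of $\Delta_i$ is at least $q/2$. Since $e^{-y}\le1-5y/8$ on $[0,1]$, successive conditioning gives
$$\mathbb E\prod_{i=1}^s\mathbf 1\{\nu(A_{i-1})<q/(2\alpha_2)\}\,e^{-\Delta_i/\alpha_1}\le e^{-5sq/(16\alpha_1)} .$$
On the event in (10), the product is at least $e^{-sq/(4\alpha_1)}$. Markov's inequality proves (10).

Now define
$$a(x,z)=\frac{\mathbf 1\{\|x-z\|<\delta\}}{\nu(B_\delta(x))}\le\frac1p,\qquad\phi(z)=\int a(x,z)\,d\nu(x)\in[p,1/p].$$
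Let $(X,Z)$ have density $a$ with respect to $\nu\otimes\nu$, and let $h$ be a median of $\phi(Z)$. Then $h\le1/p$, and
$$\tfrac12\le P(\phi(Z)\le h)=\int_{\phi\le h}\phi\,d\nu\le h .$$

The kernel $w(x,y)=p\,a(x,y)\mathbf 1\{\phi(y)\le h\}$ satisfies our conditions with $r=\delta$ and $(\alpha_1,\alpha_2,q)=(p,hp,p/2)$. Thus (10) gives (a). Its transpose has parameters $(hp,p,p/2)$ and gives (b).

For (c), take
$$w(x,y)=hp\,\mathbf 1\{\|x-y\|<\rho\delta\}\int_{\phi\ge h}\frac{a(x,z)a(y,z)}{\phi(z)}\,d\nu(z).$$
Since $a(y,z)/\phi(z)\le1/(hp)$ in the integral, we have $w\le1$. Both marginals of $w$ are at most $hp$.

Let $X'$ be a conditionally independent copy of $X$ given $Z$. In a Hilbert space,
$$\mathbb E\big[\|X-X'\|^2\mid Z\big]\le2\,\mathbb E\big[\|X-Z\|^2\mid Z\big]\le2\delta^2 .$$
By Markov's inequality,
$$\iint w\,d\nu\,d\nu=hp\,P\big(\phi(Z)\ge h,\ \|X-X'\|<\rho\delta\big)\ge\frac{hp}2\Big(1-\frac2{\rho^2}\Big)=16\theta hp .$$
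Now (10) with $r=\rho\delta$ gives (c). ∎

### Proof of Theorem 2

Apply Lemma 2 to the query. Apply it also to the $u$-observation of each unlabeled training sample, using the other unlabeled samples of its class. By a union bound and Lemma 1(a), with the stated probability each of these observations is embedded within $\tau_k$ of an embedding of the labeled sample of its class. The same holds trivially for the labeled samples.

By (P1), every relevant sample is then within $2\tau_k+\eta$ of the query. By (P3), every other sample is farther than $\gamma-2\tau_k\ge2\tau_k+\eta$. All relevant samples are therefore ranked first. ∎

### Proof of Theorem 3

We use the second class and the embedding of Lemma 1(b), with a number $\gamma'>\gamma$. Two sets are *far apart* if their distance exceeds $\max\{2\delta,\gamma'/L\}$. A *cell* is the vertex set of a regular simplex of side $\delta'<\delta$, carrying mass $p$ uniformly.

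**Part (a).** In each modality, let class $m$ be uniform on $1/p$ points that are far apart. All its training observations are mapped to $0$. The test observation is mapped to $0$ if it occurs among the training observations of modality $v$, and to $\gamma'$ otherwise. The latter event has probability $(1-p)^\ell$.

**Part (b).** Choose $\delta'$ and $\gamma'$ with
$$\gamma<\gamma'<2\big((k+2)L\delta'+(k+1)\eta\big).$$
In each modality, let class $m$ consist of $1/p$ cells that are far apart. Take $\ell=\omega/p$ labeled samples, the $i$-th lying in the $i$-th cell of every modality.

A *cell chain* is a reduced chain each of whose links stays within a cell. Let $F$ be the event that no cell chain of order at most $k$ starts from the test observation. This event depends only on the cells of the observations.

If the cells have enough vertices, then, given the cells, all observations of class $m$ in each modality are distinct with probability at least $1/2$. When this happens and $F$ holds, every reduced chain either jumps between cells or has at least $k+2$ links of length $\delta'$. Its cost then exceeds $\gamma'/2$. Hence $P_e\ge P(F)/2$.

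With probability $1-\omega\ge1/2$, the test cell contains no labeled observation. Condition on such a cell. If $k=0$, then $F$ holds. Otherwise, let $I$ be the set of unlabeled samples whose $v$-observation lies in this cell, and put $\lambda=n(V-1)p$. If $\lambda<1$, then $I$ is empty with probability at least $e^{-2}$, so $P_e\ge e^{-2}/4\ge1/30$.

Suppose $\lambda\ge1$, and condition on $I$. Call a cell *reached* if a cell chain of order at most $k-1$ that avoids $I$ starts from it. Order $0$ accounts for mass $\omega$ in each modality.

For order $j\ge1$ and a given starting cell, there are at most $\ell(n(V-1))^j$ choices of samples and modalities. The $j+1$ links use disjoint observations. Each stays within a cell with conditional probability at most $p/(1-p)\le2p$. The cell is therefore reached at order $j$ with probability at most $2\omega(2\lambda)^j$. By Markov's inequality, with probability at least $1/2$, the reached cells in the modalities $u\ne v$ have total mass at most
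$$\zeta=8(V-1)\omega(2\lambda)^{k-1}.$$

If no sample of $I$ hits these cells, then $F$ holds. Indeed, a cell chain from the test observation begins with a sample of $I$. It leaves its last sample from $I$ in a modality $u\ne v$, since otherwise the next sample would also lie in the test cell. If the chain has order at most $k$, the cell from which it leaves is reached.

The observations of the samples of $I$ in the modalities $u\ne v$ are independent of the reached cells. Since $|I|$ is binomial with parameters $n$ and $p$,
$$P_e\ge\tfrac18\big(1-p\min\{1,\zeta\}\big)^n\ge\tfrac18\exp\big(-\min\{2np,\ 8\omega(2\lambda)^k\}\big)\ge\tfrac18e^{-E_k(16n)} .$$

**Part (c).** Let $p\le1/16$, and choose $\delta'$ and $\gamma'$ with
$$\gamma<\gamma'<2\big((k+\sqrt2)L\delta'+k\eta\big).$$
A *star modality* has three parts that are far apart. Two of them are cells. The third consists of a hub $o$ of mass $p$ and leaves $o+\delta'e_i$, where the $e_i$ are orthonormal. The leaves share the mass $1-3p$ equally. The minimum ball mass is $p$.

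Let modality $v$ be a star. Take one labeled sample, lying in the first cell of every modality, so that $\omega=p$. With probability $p$, the test observation lies in the second cell.

In each case below we define an event $F$ of probability at least $1/2$, which does not depend on the identity of vertices or leaves. With enough vertices and leaves, all non-hub observations are distinct with conditional probability at least $1/2$. On the intersection of these three events, we show that every reduced chain from the test observation costs more than $\gamma'/2$.

Chains that jump between parts cost more than $\gamma'$ and can be ignored. Every other link has length at least $\delta'$, unless both of its ends are the hub. A link between two leaves has length $\sqrt2\delta'$.

*The case $k=2$.* Let all modalities be stars, and take $n=\lfloor(3Vp)^{-2}\rfloor$. Let $F$ be the event that no unlabeled sample has two non-leaf observations. Then $P(F^c)\le n\binom V2(3p)^2\le1/2$.

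The first link of a chain lies in a second cell, and the last link lies in a first cell. On $F$, the order $j$ is therefore at least $2$, link $1$ starts at a leaf, and link $j-1$ ends at a leaf. If $j=2$, the cost is $(2+\sqrt2)L\delta'+2\eta$. If $j\ge3$, it is at least $4L\delta'+3\eta$.

*The case $k=3$, $V=2$.* Let the other modality consist of $1/p$ cells that are far apart, and take $n=\lfloor p^{-3/2}/4\rfloor$. Let $F$ be the event that no two training samples of class $m$ with non-leaf $v$-observations share a cell in the other modality. Then $P(F^c)\le9\binom n2p^3+3np^2\le1/2$.

A reduced chain alternates between the two modalities. Its first sample $z_1$ is unlabeled, and $z_1^{(v)}$ is not a leaf. On $F$, $z_2^{(v)}$ must then be a leaf, so $z_3^{(v)}$ is a leaf or the hub. Neither $z_2$ nor $z_3$ is labeled. If $z_3^{(v)}$ is a leaf, the cost is at least $(3+\sqrt2)L\delta'+3\eta$. If it is the hub, then $z_4^{(v)}$ is a leaf, a further link is needed, and the cost is at least $5L\delta'+4\eta$.

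In both cases $P_e\ge p/4$. For fixed $V$ and $c'>0$, however, $E_k(c'n)$ is at least a constant multiple of $p^{-1/2}$ as $p\to0$. This rules out every bound of the stated form. ∎
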